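# ℓ₁ and H₂/ℓ₁ Optimal Control Are PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete-time synthesis over stabilizing linear time-invariant controllers of unrestricted order, with rational plant coefficients written in binary. For FIR plants of degree $n$ with one control and two regulated outputs, we prove that the optimal $\ell_1$ norm is PSPACE-hard to approximate within a factor $n^{1/4-\delta}$, for every small $\delta>0$. With one regulated output, the factor $n^{1/3-\delta}$ is NP-hard. In the MIMO $\mathcal H_2/\ell_1$ problem, it is PSPACE-hard to distinguish zero cost from a cost that stays at least one when the $\ell_1$ bound is relaxed by $n^{1/4-\delta}$. If the number of channels may grow, a polynomial factor remains PSPACE-hard with coefficients in $\{0,\pm1,\pm2\}$. The $\ell_1$ channels in these results have no zeros on the unit circle, and the corresponding gap problems are complete for their complexity classes.

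## 1 Introduction

The Youla parametrization makes design with $\ell_1$ and $\mathcal H_2$ objectives a convex problem, and finite convex programs approximate its value arbitrarily well. Such designs are therefore usually counted among the tractable problems of control theory.

Dahleh and Pearson [8] reduced one-block $\ell_1$ problems to linear programs by zero interpolation. A finite reduction for the scalar mixed problem was given in [16]. The sizes of these programs depend on the distance from the zeros to the unit circle. Khammash [11] dispensed with interpolation by bounding the Youla parameter, and Salapaka, Khammash and Dahleh [17] used a bound $\|Q\|_1\le\alpha$ to obtain converging approximations for the MIMO $\mathcal H_2/\ell_1$ problem.

The zeros still enter that method through $\alpha$. The estimate of a sufficient $\alpha$ in [17, Lemma 4] costs a factor $1/(1-|a|)$ for each zero $a$ in the unit disc. It can be exponential in the length of the plant description. It is natural to ask whether a better method could avoid this cost, at least when a rough answer is enough.

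We show that, unless P = PSPACE, no polynomial-time method can guarantee even a factor $n^{1/4-\delta}$ for the optimal $\ell_1$ norm of an FIR plant of degree $n$ with one control and two regulated outputs (Theorem 2). For scalar plants the factor $n^{1/3-\delta}$ is NP-hard. Theorem 3 treats the mixed problem, and Theorem 4 removes the large coefficients at the price of more channels. Theorem 5 gives matching upper bounds on the complexity when the $\ell_1$ channel has full rank on the unit circle.

A power of $n$ is the right scale for such a result. For a fixed number of channels, the optimal $\mathcal H_\infty$ norm determines the optimal $\ell_1$ norm within a factor $O(n)$, by the inequality of Boyd and Doyle [4]. We do not determine the best exponent.

The familiar hardness results for linear synthesis concern nonconvex restrictions on the controller, such as static output feedback [1, 3, 12]. Exact reachability with convex input sets is also known to be hard [9]. We know of no earlier hardness of approximation result for unrestricted $\ell_1$ synthesis.

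In the proof, an impulse response is read as the distribution of a random time whose digits are the moves of a game. Interpolation conditions test that the game is won, and a second output tests that the coins are fair. A response with both signs can cheat, so we repeat the game on separated time scales and show that cheating on all of them is expensive.

Several ingredients are borrowed. The games come from Shamir's theorem [18], and their use for inapproximability follows [6]. The arithmetic encoding is that of Manders and Adleman [14]. Roots of unity were used to encode NP-hard problems in [2, 15]. The random mask is adapted from [10], and the use of such masking to prescribe moments without knowing a witness appears in [5].

Section 2 collects background material. Section 3 states the problem and develops an auxiliary problem on the circle. Section 4 proves the lower and upper bounds, and Section 5 concludes.

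## 2 Preliminaries

### 2.1 System preliminaries

Sequences are indexed by $t\ge0$. We identify $F$ with its transform $\hat F(\lambda)=\sum_tF(t)\lambda^t$, so products of systems are convolutions. The $\ell_1$ norm of a matrix is the largest row sum of the $\ell_1$ norms of its entries.

The closed loop maps achievable by stabilizing controllers are

$$\Phi=H-UQV,\qquad Q\in\ell_1^{n_u\times n_y},$$

where $H,U,V$ are stable and all coefficients are real [7]. Every stable triple occurs, as the plant $z=Hw-Uu$, $y=Vw$ shows. We take the triple as the input. Its entries are ratios of polynomials, with all coefficients listed as rational numbers in binary. It is *FIR of degree $n$* if its entries are polynomials and their largest degree is $n$. We always assume $n\ge2$ in a factor $n^c$.

**Lemma 1** ([17, Lemma 4]). *If $F\in\ell_1$, $|a|<1$ and $\hat F(a)=0$, then $F=(\lambda-a)G$ with $\|G\|_1\le\|F\|_1/(1-|a|)$.*

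Indeed, $G(t)=\sum_{s\ge0}a^sF(t+s+1)$.

### 2.2 Mathematical preliminaries

A *game* consists of a length $N$, a set $A\subseteq\{1,\dots,N\}$, and a set of winning strings in $\{0,1\}^N$. The bits are chosen in order. Bit $j$ is a fair coin if $j\in A$, and is otherwise chosen by a player who sees the earlier bits.

For a prefix $v$, let $\operatorname{val}(v)$ be the best probability of winning from $v$. It is the mean of $\operatorname{val}(v0)$ and $\operatorname{val}(v1)$ before a coin, and their maximum otherwise. The value of the game is $\operatorname{val}(\emptyset)$.

**Theorem 1** (Shamir [18]). *For each language in PSPACE there is a polynomial-time map from inputs $I$ to games, with winning sets given by Boolean circuits, such that the value is $1$ for members of the language and at most $2^{-|I|}$ for nonmembers.*

This is IP = PSPACE with public coins and perfect completeness. For a language in NP the statement holds with $A=\emptyset$.

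**Lemma 2.** *In both statements the winning condition may be taken to be a single equation $\sum_{j=1}^Nc_jb_j=c_0$ with integer coefficients.*

**Proof:** For bits, $b''=\operatorname{NAND}(b,b')$ holds exactly when $b+b'+2b''=2+b'''$ for some bit $b'''$. Let the player append all gate values and these slack bits, and require the output bit to be $1$. The value is unchanged. The two sides of each equation differ by at most $3$, so adding the equations with weights $1,4,4^2,\dots$ gives one equivalent equation. ∎

Write $e(x)=\exp(2\pi ix)$. A *random rounding* of $w\in\mathbb R$ is an integer $X$ drawn with probability $\left(\frac{\sin\pi(w-X)}{\pi(w-X)}\right)^2$.

**Lemma 3.** *These probabilities sum to one, and for $0\le a<1$,*

$$\mathbb E\,e(aX)=(1-a)e(aw)+a\,e((a-1)w).$$

*Also, $\Pr(|X-w|>L)=O(1/L)$ for $L\ge1$, and $\Pr(X=X^*)=1-O(|w-X^*|^2)$ for each integer $X^*$.*

**Proof:** The Fourier transform of $(\sin\pi x/\pi x)^2$ is $\max(0,1-|x|)$. Poisson summation gives the identity, and $a=0$ gives the total mass. The two estimates follow directly from the formula for the probabilities. ∎

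## 3 Problem statement

As in [17], let $\Phi^{ii}=H^{ii}-U^iQV^i$ for $i=1,2$, and put

$$\mu(\gamma)=\inf\{\|\Phi^{22}\|_2^2:\ \|\Phi^{11}\|_1\le\gamma\},\qquad \gamma^*=\inf_Q\|\Phi^{11}\|_1 .$$

We omit the superscripts when there is no $\mathcal H_2$ channel. The problem is *regular* if $\hat U^1$ has full column rank and $\hat V^1$ has full row rank everywhere on the unit circle. Under this hypothesis the constraint $\|Q\|_1\le\alpha$ of [17] is redundant for large $\alpha$.

Our problem is the following: *given a regular plant whose optimal cost is promised to be either below one threshold or above a much larger one, decide which holds.* Hardness always refers to deterministic polynomial-time many-one reductions.

We first translate a game into an auxiliary problem about functions on $\mathbb R/\mathbb Z$. Fix a language and $0<\delta<1/8$, and take the game that Lemma 2 assigns to an input $I$. Let $M$ be the least power of two exceeding $1+\sum_{j=0}^N|c_j|$. Set

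$$J=|I|+N+\log_2M,\qquad q=J^{\lceil1/\delta\rceil},\qquad \Lambda=q^{16},\qquad B=\Lambda^3 .$$

Thus $q$ is polynomial in $|I|$ and $N\le J\le q^\delta$. Constants in $O(\cdot)$ are absolute. We assume that $|I|$ is sufficiently large. The finitely many other inputs are sent to fixed instances with the correct answers.

Let $\pi_1,\dots,\pi_N$ be the first $N$ odd primes, all of which are below $q/2$. Let $P_j$ be the least power of $\pi_j$ that is at least $M\pi_jB^{N+2}$, and let $P=\prod_jP_j$. Then $\log P=O(J^2\log q)$. By the Chinese remainder theorem we can compute multiples $d_j$ of $P/P_j$ such that

$$\pi_j\nmid d_j,\qquad d_j\equiv c_j\pmod M,\qquad PB^{-j-1}\le d_j\le2PB^{-j-1}.$$

Indeed, it suffices to prescribe $d_jP_j/P$ modulo $M\pi_j$, and the interval allowed for this integer is longer than $M\pi_j$. Put

$$S=\sum_jd_j,\qquad R(x)=(c_0+Mx)(c_0+Mx-S),\qquad x(b)=\frac{\sum_jb_jd_j-c_0}{M}.$$

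The next lemma is the device of [14], with the sizes of the weights prescribed.

**Lemma 4.** *The integers $x$ with $|x|\le P/(4M)$ and $P\mid R(x)$ are exactly the numbers $x(b)$ with $b$ winning.*

**Proof:** By the choice of $M$, the number $x(b)$ is an integer exactly when $b$ wins. It then lies in the stated range, and $R(x(b))\equiv b_j(b_j-1)d_j^2=0\pmod{P_j}$ for each $j$.

Conversely, let $x$ be as stated and put $v=c_0+Mx$. Since $S\equiv d_j\pmod{P_j}$, the prime $\pi_j$ cannot divide both $v$ and $v-S$. Hence $v\equiv b_jd_j\pmod{P_j}$ for some bit $b_j$, and so $v\equiv\sum_jb_jd_j\pmod P$. The two sides differ by less than $P$, so they are equal. ∎

Define

$$D_0=1,\qquad D_1=\lceil P/(MB)\rceil,\qquad D_2=BD_1,\qquad D_3=P^4D_2,\qquad h_j=\frac{d_j}{MD_1}.$$

Then $D_1\ge B^{N+1}$ and $B^{-j}/2\le h_j\le2B^{-j}$. We represent a prefix $v$ by the point $\omega_v=\sum_{j\le|v|}v_jh_j$. For a full string,

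$$|x(b)/D_1-\omega_b|\le1/D_1. \tag{1}$$

The next lemma gives a test for winning that uses few frequencies. Its target moments $\sigma_k$ do not depend on the winning string.

**Lemma 5.** *In polynomial time one can construct*

- *a symmetric set $\mathcal K$ of at most $32q^3$ integers of modulus at most $2D_3$;*
- *numbers $\sigma_k\in\mathbb Q(i)$, $k\in\mathcal K$, with $|\sigma_k|\le2$ and $\sigma_{-k}=\overline{\sigma_k}$;*
- *to any polynomial number of bits, the coefficients of a function $f(\omega)=\sum_{k\in\mathcal K}f_ke(k\omega)$ with $0\le f\le1$ and $\sum_k|f_k|\le q$;*

*such that the following hold.*

*(i) For each winning $b$ there is a random variable $\omega\in D_3^{-1}\mathbb Z$ that always satisfies $|\omega-\omega_b|\le2B^{-N-1}$ and $f(\omega)=1-O(1/\Lambda)$, and has*

$$\mathbb E\,e(k\omega)=\sigma_k+O(1/\Lambda)\qquad(k\in\mathcal K).$$

*(ii) If $\omega$ is farther than $B^{-N}/\Lambda$, modulo one, from every $\omega_b$ with $b$ winning, then $f(\omega)=O(J^2\log^2q/q)$.*

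**Proof:** Let $X_0,\dots,X_3$ be independent random roundings of $D_0\omega,\dots,D_3\omega$. Put

$$x_1=X_1-D_1X_0,\quad x_2=X_2-BX_1,\quad x_3=X_3-P^4X_2,\quad u=x_1+Px_2.$$

Choose a prime $p\in(q/2,q]$ uniformly and independently, and define

$$f(\omega)=\Pr\big(p\mid R(u)-Px_3\big).$$

Fix $p$. The indicator of this event is a function of $(u,x_3)\in(\mathbb Z/p)^2$, and it is supported on $p$ points because $p\nmid P$. By Parseval's identity and Cauchy–Schwarz, it is a combination of the $p^2$ characters $e((au+a'x_3)/p)$ whose coefficients have absolute sum at most $\sqrt p$.

Each character has the form $\prod_le(\alpha_lX_l)$ with rational $0\le\alpha_l<1$. Substituting $X_l=D_l$ shows that $\sum_l\alpha_lD_l$ is an integer. By Lemma 3, the expectation of the character is a convex combination of the exponentials $e(k\omega)$ with

$$k=\sum_{l=0}^3\beta_lD_l\in\mathbb Z,\qquad\beta_l\in\{\alpha_l,\alpha_l-1\}. \tag{2}$$

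Let $\mathcal K$ consist of these $k$, over all $p,a,a'$, and their negatives. This gives the stated bounds on $\mathcal K$ and $f$.

Set $\sigma_0=1$. From each other pair $\pm k$, choose one member with a representation (2), and fix that representation. Let $\sigma_k$ approximate

$$\frac1p\sum_{u\bmod p}e\!\left(\frac{au+a'P^{-1}R(u)}p\right) \tag{3}$$

within $1/\Lambda$, where the inverse is taken modulo $p$. Define $\sigma_{-k}$ by conjugation.

For (i), take $x_1=x(b)$, take $x_2$ uniform on $\{0,\dots,\Lambda^2-1\}$, and put $u=x_1+Px_2$ and $x_3=R(u)/P$. By Lemma 4, $x_3$ is an integer. Since $|c_0+Mu|\le P^2$, we have $|x_3|\le2P^3$. Let

$$\omega=x_1/D_1+x_2/D_2+x_3/D_3.$$

The bound on $|\omega-\omega_b|$ follows from (1). The integers

$$X_0^*=0,\quad X_1^*=x_1,\quad X_2^*=Bx_1+x_2,\quad X_3^*=P^4X_2^*+x_3$$

satisfy $D_l\omega-X_l^*=O(1/\Lambda)$. They decode to the chosen $x_1,x_2,x_3$, which pass the test for every $p$. Hence $f(\omega)=1-O(1/\Lambda)$.

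By (2) we also have $e(k\omega)=e((au+a'x_3)/p)+O(1/\Lambda)$. The law of $u$ modulo $p$ is within $p/\Lambda^2$ of uniform in total variation. Taking expectations gives (3) up to $O(1/\Lambda)$.

For (ii), with probability $1-O(1/\Lambda)$ we have $|X_l-D_l\omega|\le\Lambda$ for all $l$. In that event $|x_1|\le2\Lambda D_1\le P/(4M)$ and $|R(u)-Px_3|\le P^{O(1)}$.

If $R(u)=Px_3$, then $P\mid R(x_1)$, so $x_1=x(b)$ for a winning $b$. By (1),

$$|\omega-X_0-\omega_b|\le(\Lambda+1)/D_1\le B^{-N}/\Lambda,$$

contrary to the hypothesis. Thus $R(u)-Px_3$ is nonzero and has $O(\log P)$ prime divisors. There are at least a constant times $q/\log q$ primes in $(q/2,q]$, and (ii) follows. ∎

If a winning string exists, (i) implies $\sum_kf_k\sigma_k=1-O(q/\Lambda)$. The reduction computes this real number within $1/8$. If the result is below $3/4$, the input is a nonmember and the reduction outputs a fixed negative instance. We may therefore assume

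$$\sum_kf_k\sigma_k\ge1/2. \tag{4}$$

Let $k_j$ be an integer nearest to $1/(2h_j)$. Then

$$B^j/5\le k_j\le2B^j,\qquad k_jh_j=1/2+O(1/B). \tag{5}$$

For a nonmember, the test can be almost dominated by slowly modulated oscillations at the frequencies that belong to coins.

**Lemma 6.** *If $I$ is a nonmember, there is a function*

$$Z(\omega)=\sum_{j\in A}\operatorname{Re}\big(z_j(\omega)e(k_j\omega)\big)$$

*with $f-Z\le s$, where $0<s=O(J^2\log^2q/q)$. Each $z_j$ has period one, modulus at most one, and Lipschitz constant at most $5k_j/\Lambda^2$.*

**Proof:** Put $r_j=B^{-j}/\Lambda$. For a prefix $v$ of length $j$, let $\psi_v$ be the function on $\mathbb R/\mathbb Z$ that equals $1$ within distance $r_j$ of $\omega_v$, vanishes beyond distance $2r_j$, and is linear in between.

Distinct prefixes of length $j$ have centres at least $B^{-j}/4$ apart, so their supports are disjoint. Also, $\psi_v=1$ on the supports of $\psi_{v0}$ and $\psi_{v1}$. Define

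$$Z(\omega)=\sum_{j\in A}\ \sum_{|v|=j-1}\psi_v(\omega)\,\frac{\operatorname{val}(v0)-\operatorname{val}(v1)}2\,\cos2\pi k_j(\omega-\omega_v).$$

This has the required form, since $1/r_{j-1}=B^j/\Lambda^2$.

Suppose that $v$ precedes a coin and that $\psi_{vb}(\omega)>0$ for a bit $b$. By (5), the term belonging to $v$ equals $\operatorname{val}(vb)-\operatorname{val}(v)+O(1/\Lambda)$. At a move of the player there is no term, and $\operatorname{val}(vb)-\operatorname{val}(v)\le0$.

Fix $\omega$. If all $\psi_v(\omega)$ vanish, then $Z(\omega)=0$. Otherwise let $v$ be the longest prefix with $\psi_v(\omega)>0$. By telescoping, its proper prefixes contribute at least

$$\operatorname{val}(v)-\operatorname{val}(\emptyset)-O(N/\Lambda).$$

The term belonging to $v$, if there is one, is at least $-\operatorname{val}(v)$. Since $\operatorname{val}(\emptyset)\le2^{-|I|}\le1/q$, we obtain $Z\ge-O(1/q)$ everywhere.

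Within distance $r_N$ of a winning $\omega_b$ we have $v=b$, and hence $Z\ge1-O(1/q)$. Combine these bounds with $f\le1$ and Lemma 5(ii). ∎

## 4 Lower and upper bounds on the complexity

### 4.1 Lower bounds

We place $m$ copies of the game on separate time scales. Take $m=q$ for a language in PSPACE. For a language in NP take $m=1$ and $A=\emptyset$. Set

$$\Delta=\Lambda D_3,\qquad T_i=\Delta^{m+1-i}\quad(1\le i\le m),\qquad\rho=1-\frac1{\Lambda T_1}.$$

*The zeros.* Let $\Omega=\{k/T_i:k\in\mathcal K,\ 1\le i\le m\}$. Its elements are separated by at least $1/T_1$ modulo one. Each nonzero element determines $(k,i)$, so we may write $\sigma(\theta)=\sigma_k$ for $\theta=k/T_i$. Choose $a_\theta\in\mathbb Q(i)$ with

$$a_{-\theta}=\overline{a_\theta},\qquad|a_\theta|\le\rho,\qquad|a_\theta-\rho e(\theta)|\le(1-\rho)/\Lambda.$$

These points are distinct. Since $t\rho^{t-1}\le1/(1-\rho)$,

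$$|a_\theta^t-\rho^te(\theta t)|\le1/\Lambda\qquad(t\ge0). \tag{6}$$

*The weight.* Let $\phi$ range over the numbers $k_j/T_i$ with $j\in A$ and $i\le m$. There are at most $q^2$ of them, all below $1/B$, and any two differ by a factor of at least two. Put $\epsilon_\phi=\phi/\Lambda$ and

$$w_\phi(t)=\epsilon_\phi(1-\epsilon_\phi)^te(\phi t),\qquad W^\circ=\sum_\phi(w_\phi+\overline{w_\phi}).$$

Replace each $e(\phi)$ by an element of $\mathbb Q(i)$ of modulus at most one and within $\epsilon_\phi/(\Lambda q^2)$ of it. This gives a filter $W=N_W/D_W$ with

$$\|W-W^\circ\|_1\le2/\Lambda,\qquad\|W\|_1\le2q^2.$$

The polynomials $N_W,D_W$ have rational coefficients and degree at most $2q^2$, and $D_W$ has no zero in the closed disc. If $A=\emptyset$, take $N_W=0$ and $D_W=1$.

*The plant.* Let $U_0=\prod_{\theta\in\Omega}(\lambda-a_\theta)$. Let $H_0$ be the polynomial of degree below $|\Omega|$ with $\hat H_0(a_\theta)=\sigma(\theta)/\hat D_W(a_\theta)$. Both have rational coefficients, by conjugate symmetry. Define

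$$H=H_0\begin{pmatrix}D_W\\q^8N_W\end{pmatrix},\qquad U=U_0\begin{pmatrix}D_W\\q^8N_W\end{pmatrix},\qquad V=1. \tag{7}$$

This plant is regular and FIR. Its degree is at most $33q^4$, and at most $32q^3$ in the NP case. It can be computed in polynomial time, since $\log T_1=O(q\log P)$. By Lemma 1, its closed loop maps are exactly the columns $(F,\ q^8WF)'$ with real $F\in\ell_1$ satisfying

$$\hat F(a_\theta)=\sigma(\theta)\qquad(\theta\in\Omega). \tag{8}$$

**Lemma 7.** *If $I$ is a member of the language, the plant (7) has a closed loop map of norm at most $2$.*

**Proof:** Play $m$ independent games with a deterministic strategy that always wins. Draw $\omega^{(i)}$ from the outcome of game $i$ as in Lemma 5(i), independently for each $i$. Let $F_0$ be the probability mass function of the integer

$$\tau=T_1+\sum_{i=1}^mT_i\omega^{(i)}\in[0,2T_1].$$

Since $D_3\mid\Delta$, we have $\tau/T_i\equiv\omega^{(i)}+O(1/\Delta)$ modulo one. Also $\rho^\tau=1-O(1/\Lambda)$. Lemma 5(i) and (6) give

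$$\hat F_0(a_\theta)=\sigma(\theta)+O(1/\Lambda).$$

Next fix $\phi=k_j/T_i$ with $j\in A$. Condition on the other copies and on the first $j-1$ bits of copy $i$. Then

$$\tau=t_*+b_jL+O(T_iB^{-j-1}),\qquad L=\lfloor T_ih_j\rfloor,$$

where $t_*\ge0$ is a fixed integer and $b_j$ is a fair bit.

We have $\|(1-\lambda)w_\phi\|_1=O(\phi)$. Discarding the last term of $\tau$ therefore changes $\lambda^\tau w_\phi$ by $O(1/B)$ in $\ell_1$. By (5), $\phi L=1/2+O(1/B)$, so

$$\|(1+\lambda^L)w_\phi\|_1\le\epsilon_\phi L+\big|1+(1-\epsilon_\phi)^Le(\phi L)\big|=O(1/\Lambda).$$

Averaging gives $\|w_\phi F_0\|_1=O(1/\Lambda)$. Hence $\|WF_0\|_1=O(q^2/\Lambda)$.

It remains to satisfy (8) exactly. The sequences $g_\theta(t)=(1-\rho)\rho^te(-\theta t)$ have norm one. By (6),

$$\hat g_\theta(a_{\theta'})=\frac{1-\rho}{1-\rho^2e(\theta'-\theta)}+O(1/\Lambda).$$

This is $1/2+O(1/\Lambda)$ for $\theta=\theta'$ and $O(1/\Lambda)$ otherwise. As $|\Omega|=O(q^4)$, the matrix of these values has an inverse with bounded row sums.

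Thus some combination $F_1$ of the $g_\theta$, with coefficients $O(1/\Lambda)$, makes $F=F_0+F_1$ satisfy (8). By conjugate symmetry we may replace $F_1$ by its real part. Then

$$\|F\|_1\le1+O(q^4/\Lambda)\le2,\qquad q^8\|WF\|_1=O(q^{14}/\Lambda)\le2.\qquad∎$$

Put $K=q^{1-5\delta/2}$. The converse allows a small error in (8), which we need for the mixed problem.

**Lemma 8.** *If $I$ is a nonmember, no real $F\in\ell_1$ satisfies*

$$\|F\|_1\le K,\qquad q^8\|WF\|_1\le K,\qquad|\hat F(a_\theta)-\sigma(\theta)|\le2/\Lambda\quad(\theta\in\Omega).$$

**Proof:** Suppose that $F$ does. By (4), (6) and $\sum_k|f_k|\le q$,

$$\sum_tF(t)\rho^tf(t/T_i)\ge\frac12-O(qK/\Lambda)\ge\frac13\qquad(1\le i\le m). \tag{9}$$

Take $Z$ and $s$ from Lemma 6. Note that $Ks=O(q^{-\delta/2}\log^2q)$ tends to zero. In the NP case $Z=0$, so $0\le f\le s$, which contradicts (9). Assume from now on that $m=q$.

*A bounded sum of the tests.* Let $\chi(y)=\min(1,\max(0,y))$. Define $y_0=0$ and

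$$y_i(t)=y_{i-1}(t)+f(t/T_i)-\chi(y_{i-1}(t))\,Z(t/T_i). \tag{10}$$

Recall that $|Z|\le N$. If $y_{i-1}\ge1$, then $y_i\le y_{i-1}+s$, and otherwise $y_i\le N+2$. If $y_{i-1}\le0$, then $y_i\ge y_{i-1}$, and otherwise $y_i\ge-N$. Consequently

$$|y_m(t)|\le N+2+ms. \tag{11}$$

Both $f$ and $Z$ have Lipschitz constant $O(D_3)$. For $f$ this is Bernstein's inequality, and for $Z$ it follows from Lemma 6 and (5). Thus (10) gives

$$\operatorname{Lip}(y_i)\le(N+1)\operatorname{Lip}(y_{i-1})+O(D_3/T_i).$$

Since $\Delta\ge2(N+1)$, induction yields $\operatorname{Lip}(y_i)=O(D_3/T_i)$. In particular, $\operatorname{Lip}(y_{i-1})=O(1/(\Lambda T_i))$.

*The subtracted terms are almost orthogonal to $F$.* Fix $i\le m$ and $j\in A$. Put $\phi=k_j/T_i$ and

$$g(t)=\rho^t\chi(y_{i-1}(t))z_j(t/T_i).$$

Then $|g|\le1$, and the increments of $g$ are bounded by some $\eta=O(\phi/\Lambda^2)$. For $|\beta|<1$, summation by parts gives

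$$\left|(1-|\beta|)\sum_{r\ge0}\beta^rg(t+r)-\frac{1-|\beta|}{1-\beta}\,g(t)\right|\le\frac{\eta}{|1-\beta|}. \tag{12}$$

Apply (12) with $\beta=(1-\epsilon_{\phi'})e(\phi\pm\phi')$, once for each term of $W^\circ$. For $\phi'=\phi$ with the minus sign, the normalized sum in (12) is $g(t)+O(1/\Lambda)$. In every other case $|1-\beta|$ is at least a constant times $\max(\phi,\phi')$, so the normalized sum is $O(1/\Lambda)$. Therefore

$$\sum_{r\ge0}W^\circ(r)\,g(t+r)e(\phi(t+r))=g(t)e(\phi t)+O(q^2/\Lambda).$$

Multiplying by $F(t)$ and summing, we obtain

$$\left|\sum_tF(t)g(t)e(\phi t)\right|\le\|W^\circ F\|_1+O(Kq^2/\Lambda)=O(q^{-7}).$$

There are at most $q^2$ pairs $(i,j)$. Combining this estimate with (9), (10) and (11) gives

$$\frac q3-O(q^{-5})\le\sum_tF(t)\rho^ty_m(t)\le K(N+2+qs).$$

The right side is $o(q)$, a contradiction. ∎

**Theorem 2.** *Fix $0<\delta<1/8$, and consider regular FIR plants of degree $n$ with $V=1$.*

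*(a) For $H,U$ of size $2\times1$, it is PSPACE-hard to distinguish $\gamma^*\le1$ from $\gamma^*>n^{1/4-\delta}$.*

*(b) For scalar $H,U$, with all zeros of $U$ in the open unit disc, it is NP-hard to distinguish $\gamma^*\le1$ from $\gamma^*>n^{1/3-\delta}$.*

**Proof:** Replace $H$ in (7) by $H/2$. Lemmas 7 and 8 give $\gamma^*\le1$ for members and $\gamma^*\ge K/2$ for nonmembers. In (a), $n^{1/4-\delta}=O(q^{1-4\delta})$. In (b), the second output is zero and can be deleted, and $n^{1/3-\delta}=O(q^{1-3\delta})$. Both quantities are below $K/2$ for large $q$. ∎

The mixed problem is hard even when a strictly feasible controller is available.

**Theorem 3.** *Fix $0<\delta<1/8$. Consider regular FIR plants of degree $n$ with two controls, one measurement, $\Phi^{11}$ of size $3\times1$ and scalar $\Phi^{22}$, for which a constant $Q$ achieves $\|\Phi^{11}\|_1=1/2$. It is PSPACE-hard to distinguish*

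$$\mu(1)=0\qquad\text{from}\qquad\mu(n^{1/4-\delta})\ge1.$$

**Proof:** Let $V^1=V^2=1$ and $Q=(Q_1,Q_2)'$. Define

$$F=D_W\big(H_0(1-Q_2)-U_0Q_1\big),\qquad\Phi^{11}=\tfrac12(F,\ q^8WF,\ Q_2)',\qquad\Phi^{22}=\Lambda^2T_1Q_2.$$

These data are regular and FIR, with the same degree bound as (7). The choice $Q=(0,1)'$ gives $\|\Phi^{11}\|_1=1/2$. For a member, Lemma 7 with $Q_2=0$ gives $\mu(1)=0$.

If $\|\Phi^{22}\|_2<1$, Cauchy–Schwarz gives $|\hat Q_2(a_\theta)|\le\|Q_2\|_2(1-\rho)^{-1/2}\le1/\Lambda$. Hence $F$ satisfies (8) within $2/\Lambda$. For a nonmember, Lemma 8 then gives $\|\Phi^{11}\|_1>K/2>n^{1/4-\delta}$. ∎

The coefficients of (7) have many digits. The next result shows that the difficulty persists without them.

**Theorem 4.** *There is a constant $c>0$ with the following property. Consider regular plants in which $U=1$, $H=(0,\dots,0,1)$ has $n_w\ge2$ entries, and $V=V_0+V_1\lambda$ with all entries of $V_0,V_1$ in $\{0,\pm1,\pm2\}$. It is PSPACE-hard to distinguish $\gamma^*\le n_w^{-c}$ from $\gamma^*=1$.*

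In the second case the zero controller is optimal.

**Proof:** Take $\delta=1/10$, and denote the columns in (7) by $h,u$. Multiply each by a rational number in $[1,2]$ so that its coefficients become dyadic. For $g\in\ell_1^{2\times1}$, let $\|g\|_*$ be the infimum over $Q\in\ell_1$ of the sum of the norms of the two entries of $g-uQ$. Then

$$\|Fg\|_*\le\|F\|_1\|g\|_*\qquad(F\in\ell_1).$$

We have $\|h\|_*\le8$ for members and $\|h\|_*\ge K$ for nonmembers. Let $K'$ be the largest power of two not exceeding $K$.

Build a list $g_1,g_2,\dots$ starting with the two unit vectors. Each new entry is $\lambda g_a$, $\pm g_a/2$, or $(g_a+g_b)/2$, with distinct earlier indices $a,b$. All these entries have seminorm at most one. Shifts and halvings produce the terms in the binary expansions of $u$ and $h$, up to a common power of two. A binary tree of averages and halvings adds them.

In polynomially many steps we thus obtain $2^{-l}u$ and $2^{-l'}h$, for some $l,l'$ with $2^{l'}>K'$. Append successive doublings of the latter, ending with $g_{n_w}=h/K'$.

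Give $V$ one row for each defining relation, written with integer coefficients, such as $g_a+g_b-2g_r=0$. Add the unit row at the index of $2^{-l}u$. The defining rows are triangular with nonzero constant pivots. Eliminating with them reduces any row $\Phi$ to the transpose of $\sum_r\Phi_rg_r$ in the first two coordinates. Hence

$$\Phi=H-QV\ \text{ for some stable }Q\quad\Longleftrightarrow\quad\sum_r\Phi_rg_r-g_{n_w}\in u\,\ell_1. \tag{13}$$

The same elimination shows that $\hat V$ has full row rank wherever $\hat u\ne0$. The plant is therefore regular.

For a member, using only the first two coordinates in (13) gives $\gamma^*\le8/K'$. Since $K=q^{3/4}$ and $n_w\le q^{O(1)}$, this is at most $n_w^{-c}$ for an absolute $c>0$.

For a nonmember, $\|g_{n_w}\|_*\ge1$, so $\|g_r\|_*\le\|g_{n_w}\|_*$ for every $r$. Then (13) implies $\|g_{n_w}\|_*\le\|\Phi\|_1\|g_{n_w}\|_*$. Thus $\|\Phi\|_1\ge1$, with equality at $Q=0$. ∎

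### 4.2 Upper bounds

**Theorem 5.** *There is a polynomial-space algorithm whose input is a regular plant of any dimensions and positive rationals $\gamma,\kappa,\varepsilon$, and which*

- *accepts if some $Q$ achieves $\|\Phi^{11}\|_1\le\gamma$ and $\|\Phi^{22}\|_2\le\kappa$;*
- *rejects if no $Q$ achieves the levels $\gamma+\varepsilon$ and $\kappa+\varepsilon$.*

*The promise problems in Theorems 2(a), 3 and 4 are therefore PSPACE-complete. The promise problem in Theorem 2(b) is NP-complete.*

**Proof:** Call a quantity *moderate* if its logarithm is bounded above by a fixed polynomial in the input length.

Let $p$ be a rational polynomial of polynomial size with no root on the unit circle. If $a\ne0$ is a root, then $a$ and $1/\bar a$ are distinct roots of $p(\lambda)\lambda^{\deg p}p(1/\lambda)$. The reciprocal distance between distinct roots is moderate, by Mahler's separation bound [13] applied to the square-free part. So $1/|1-|a||$ is moderate. Expanding each linear factor geometrically shows that the Fourier coefficients $r(t)$ of $1/p$ have moderate $\sum_{t\in\mathbb Z}(1+|t|)|r(t)|$.

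This applies to the entries of $H,U,V$. With $G^\sim(\lambda)=G(1/\lambda)'$, it also applies to the one-sided inverses

$$\big((U^1)^\sim U^1\big)^{-1}(U^1)^\sim,\qquad(V^1)^\sim\big(V^1(V^1)^\sim\big)^{-1}.$$

Hence every feasible $Q$ satisfies $\|Q\|_1\le\alpha$ for a moderate $\alpha$.

Let $E_T$ multiply a sequence pointwise by $\max(0,1-t/T)$. It increases neither norm, and for scalar sequences

$$\|G(E_TQ)-E_T(GQ)\|_1\le\frac{\|Q\|_1}T\sum_tt|G(t)|,\qquad\|H-E_TH\|_1\le\frac1T\sum_tt|H(t)|. \tag{14}$$

For a moderate $T$, we can therefore replace $Q$ by $E_TQ$ and round its coefficients to polynomially many bits. This increases each closed loop norm by at most $\varepsilon/4$ and keeps $\|Q\|_1\le\alpha+1$.

A nondeterministic machine guesses these coefficients one time step at a time and checks the bound on their norm. It simulates the closed loop difference equations up to time $2T$, retaining only their states and the running sums that define the norms. Rounding errors are amplified by a moderate factor, so polynomial precision suffices. The tail after time $2T$ is at most $1/T$ times a moderate quantity independent of $T$.

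The machine can thus evaluate both norms within $\varepsilon/4$. It accepts if the results are at most $\gamma+\varepsilon/2$ and $\kappa+\varepsilon/2$. Savitch's theorem, NPSPACE = PSPACE, gives the required algorithm. Choosing levels inside the promised gaps proves the three PSPACE-completeness claims.

In Theorem 2(b), a positive instance has, by (14), a polynomial closed loop $\Phi$ of moderate degree and norm at most $1+\varepsilon$, for any fixed $\varepsilon>0$. A polynomial is achievable exactly when $\Phi\equiv H\pmod U$. This imposes at most $n$ linear equations, so a basic solution of the resulting linear program has at most $n$ nonzero coefficients. Their positions and rounded values form a certificate of polynomial length.

To check the certificate, compute the remainders of the powers $\lambda^t$ modulo $U$ by repeated squaring. These remainders have moderate norms uniformly in $t$, by Newton interpolation at the zeros of $U$ and Lemma 1. Each of the polynomially many multiplications thus amplifies errors by a moderate factor, and polynomial precision suffices. The verifier checks that $\|\Phi\|_1\le1+2\varepsilon$ and that the computed remainder of $\Phi-H$, accurate to $\varepsilon/2$, has norm at most $\varepsilon$. Subtracting the true remainder gives an achievable map of norm at most $1+4\varepsilon$. For small fixed $\varepsilon$ this is below $2^{1/3-\delta}$, so the problem is in NP. ∎

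This proof also identifies the role of the regularization in [17]. An $\alpha$ with polynomially many bits makes the constraint $\|Q\|_1\le\alpha$ redundant, so the hardness results apply to the regularized problem with $\alpha$ written in binary. For the plants of Theorem 4, estimate (14) solves the regularized $\ell_1$ problem within $\varepsilon$ by a linear program of size polynomial in $n_w$, $\alpha$ and $1/\varepsilon$. Unless P = PSPACE, no algorithm can replace $\alpha$ by $\log\alpha$ in such a bound.

## 5 Conclusions

For regular plants with rational data, the $\ell_1$ and $\mathcal H_2/\ell_1$ gap problems considered here are PSPACE-complete, even with a polynomially large gap in the $\ell_1$ level. The scalar gap problem is NP-complete. Unless NP = PSPACE, the short certificates of achievability that interpolation provides for scalar plants have no counterpart once a second regulated output is present.

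These are worst-case results. The plants (7) have zeros exponentially close to the unit circle, so the results are consistent with the good performance of existing methods on well-conditioned plants. The best exponent in the approximation factor remains open.
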